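\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses (H)}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\title{Failure of Uniqueness and of the Mean-Field Limit\\ for Smooth Interactions under Sobolev Controls}
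\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study continuity equations in dimension $d\geq 2$ driven by a smooth pairwise interaction of at most linear growth and by a control field. For every bounded, compactly supported initial density on which the interaction is non-degenerate, we construct an arbitrarily small control for which the equation has uncountably many bounded solutions. The control lies in $W^{1,p}$ for all finite $p$, and its divergence is in $L^1_tL^\infty_x$. Under the same control, the empirical measure of $N$ independently sampled agents has a non-deterministic limit along a subsequence, so propagation of chaos fails. The DiPerna--Lions uniqueness theorem therefore does not extend to non-local fields, even for linear consensus. The control can be taken divergence-free after an arbitrarily small change of the initial density. The regularity threshold is exact: among controls whose gradient has $L^p$-norms growing at most like a non-decreasing function $\Theta(p)$, with a constant integrable in time, such examples exist if and only if $\int^\infty \textnormal{d}p/\Theta(p)<\infty$.
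\end{abstract}

\medskip

{\small \textbf{MSC2020 Subject Classification.} 35A02, 35Q49, 35Q70, 49N80, 93A16}

\section{Introduction}

Models of flocking, opinion formation and aggregation describe a population of $N$ agents by coupled ordinary differential equations. A planner who cannot address the agents one at a time acts on them through a vector field $u:[0,T]\times\R^d\to\R^d$, and the dynamics read
\begin{equation}
\label{eq:ODE}
\dot x_i(t)=\frac1N\sum_{j=1}^N K(x_i(t),x_j(t))+u(t,x_i(t)),\qquad 1\leq i\leq N .
\end{equation}
For large $N$, the control is designed instead on the \textit{non-local continuity equation}
\begin{equation}
\label{eq:PDE}
\partial_t\mu(t)+\dive\big((v[\mu(t)]+u(t,\cdot))\mu(t)\big)=0,\qquad v[\mu](x):=\int K(x,y)\dd\mu(y).
\end{equation}
This procedure rests on two facts. Equation \eqref{eq:PDE} should determine $\mu(\cdot)$ from $u$ and from the initial datum $\mu^0$. Moreover, when the agents are sampled independently from $\mu^0$, their empirical measure $\mu_N(t):=\frac1N\sum_i\delta_{x_i(t)}$ should converge to $\mu(t)$. The second property is called \textit{propagation of chaos}.

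Both facts hold when $K$ is smooth and $u$ is Lipschitz in space \cite{Dobrushin,PiccoliRossi}. For this reason a Lipschitz bound is often imposed on admissible controls \cite{FornasierSolombrino}, and Bonnet and Rossi \cite{BonnetRossi} looked for conditions under which optimal controls satisfy one automatically. Their answer requires a coercivity assumption, and they show by an example that it cannot be dropped. One would therefore like to know how much regularity the procedure really needs.

Without interaction, very little is needed. By the theory of DiPerna--Lions and Ambrosio \cite{Ambrosio,DiPernaLions}, the linear continuity equation has a unique bounded solution if the field is bounded, has Sobolev or $BV$ regularity integrably in time, and has divergence in $L^1_tL^\infty_x$. The introduction of \cite{BonnetRossi} points out that this theory had not been extended to non-local fields, and gives this as one reason to insist on Lipschitz controls. The extension looks innocuous, since $v[\mu]$ is smooth whatever $\mu$ may be. The difficulty is that the stability estimate for Sobolev flows is logarithmic \cite{CrippaDeLellis}, which is too weak to close a Gr\"onwall argument.

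\bigskip

We show that no such extension exists. The failure occurs for every model satisfying the following assumptions.

\begin{hyp}\hfill
\begin{enumerate}
\item[(i)] One has $d\geq2$, $T>0$ and $K\in C^\infty(\R^{2d},\R^d)$, with $|K(x,y)|\leq C(1+|x|+|y|)$.
\item[(ii)] The probability measure $\mu^0$ has a bounded and compactly supported density $\rho^0$.
\item[(iii)] There are points $a_0,a_1\in\supp\mu^0$, possibly equal, with $\D_yK(a_0,a_1)\neq0$ and $\D_yK(a_1,a_0)\neq0$.
\end{enumerate}
\end{hyp}

The non-degeneracy condition (iii) asks that two parts of the population feel each other. It holds for every $\mu^0$ in the consensus model $K(x,y)=y-x$, and in the Cucker--Smale model with a positive communication rate. If $K(x,y)=\Phi(x-y)$ with $\Phi$ odd, it means that $\D\Phi$ does not vanish identically on $\supp\mu^0-\supp\mu^0$.

To locate the threshold between Sobolev and Lipschitz regularity, we use norms of the type introduced by Yudovich \cite{Yudovich}. Given a non-decreasing function $\Theta:[1,\infty)\to[1,\infty)$, set
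\[
\|u\|_\Theta:=\sup_{t,x}|u(t,x)|+\int_0^T\sup_{1\leq p<\infty}\frac{\|\D_xu(t,\cdot)\|_{L^p(\R^d)}}{\Theta(p)}\dd t .
\]
The relevant condition is
\begin{equation}
\label{eq:NonOsgood}
\int_1^\infty\frac{\textnormal{d}p}{\Theta(p)}<\infty ,
\end{equation}
which holds for instance when $\Theta(p)=p\log^2(e+p)$. Recall that the upper density of a set $\Ncal$ of positive integers is $\limsup_{R\to\infty}\frac1R\#(\Ncal\cap[1,R])$.

\begin{thm}[Non-uniqueness and failure of propagation of chaos]
\label{thm:1}
Assume \textnormal{(H)} and \eqref{eq:NonOsgood}. Let $\bar u\in C^\infty_c([0,T]\times\R^d,\R^d)$, for instance $\bar u=0$, and let $\varepsilon\in(0,1)$. Then there is a continuous, compactly supported control $u$ with the following properties.
\begin{enumerate}
\item[\textnormal{(a)}] It is $C^\infty$ outside at most two points of $\{0\}\times\R^d$, and belongs to $C^0([0,T],W^{1,p})$ for every $p<\infty$. For $1\leq p\leq1/\varepsilon$,
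\[
\|u-\bar u\|_\Theta+\int_0^T\|\dive(u-\bar u)(t,\cdot)\|_{L^\infty}\dd t+\sup_{t\in[0,T]}\|(u-\bar u)(t,\cdot)\|_{W^{1,p}}\leq\varepsilon .
\]
\item[\textnormal{(b)}] Equation \eqref{eq:PDE} has uncountably many solutions starting from $\mu^0$. All of them have densities bounded by a common constant.
\item[\textnormal{(c)}] If the $x_i(0)$ are independent with law $\mu^0$, then \eqref{eq:ODE} almost surely has a unique solution. There is a set $\Ncal$ of upper density at least $1-\varepsilon$ such that every limit $\Pi$ of the laws of $\mu_N(\cdot)$ along a subsequence of $\Ncal$ is concentrated on the solutions in \textnormal{(b)}, and the law of $\mu(t)$ under $\Pi$ has no atom for any $t\in(0,T]$.
\end{enumerate}
In particular, there is no time $t>0$ at which $\mu_N(t)$ converges in probability to a deterministic measure.
\end{thm}

The initial density may be smooth. Each solution is the unique solution of the linear equation obtained by freezing its own drift $v[\mu(t)]$, so the non-uniqueness is entirely due to the smooth interaction. The assumption $d\geq2$ is necessary, since in dimension one a bound on the divergence is a Lipschitz bound.

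The proof has two ingredients. The first is an \textit{amplifier} acting in a small cube. A weak compression writes a fine grating on the population, the interaction shifts it by a tiny vector $h$, and a chain of shears with increasing wavelengths turns $h$ into a much larger displacement of mass. The gain is exponential in the number of shears, whereas the Sobolev cost is linear in that number and is further reduced by the size of the cube. We give the shears random phases, which lets us compute one Fourier coefficient of the response exactly for each individual agent. No regularity of the population is needed, so the computation applies to empirical measures.

The second ingredient is a \textit{cascade} of amplifiers accumulating at $t=0$, in which the interaction carries the output of each cube to the next. We show that two populations which differ slightly before a stage differ more after it, except with a summable probability. The cascade is triggered by the sampling fluctuation of size $N^{-1/2}$.

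If the gratings are placed in the initial datum, no compression is needed.

\begin{thm}[Divergence-free controls]
\label{thm:2}
Under the assumptions of Theorem \ref{thm:1}, there is a continuous function $\kappa$ with $|\kappa-1|\leq\varepsilon$ and $\int\kappa\dd\mu^0=1$ such that all the conclusions of Theorem \ref{thm:1} hold for the datum $\kappa\mu^0$, with a control satisfying $\dive(u-\bar u)=0$.
\end{thm}

When \eqref{eq:NonOsgood} fails, controls with $\|u\|_\Theta<\infty$ have an Osgood modulus of continuity, and a classical argument gives uniqueness and propagation of chaos (Proposition \ref{prop:Osgood}). Within this scale of spaces, bounded densities and bounded divergence thus give nothing beyond the Cauchy--Lipschitz--Osgood theory.

\begin{rmk}[Comparison with related contributions]
Counterexamples to uniqueness for the linear equation with Sobolev fields \cite{BCK,ModenaSzekelyhidi} use densities outside the DiPerna--Lions range. For the two-dimensional Euler equations, non-uniqueness was proved with a force by Vishik \cite{Vishik}, and recently without a force in \cite{Choi,Coiculescu,HQSZ}. There the kernel is singular and the density is unbounded, whereas here the kernel may be linear and all densities are bounded. The mean-field limits for rough kernels of \cite{JabinWang,Serfaty} assume a regular limit solution. The $\Gamma$-convergence theorems of \cite{CLOS,FLOS} allow rough controls, but the discrete controls there depend on $N$, so they do not concern the use of one given field on finite systems.

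Several ideas of the construction have antecedents. Errors which travel from small to large scales in summable times go back to Lorenz \cite{Lorenz}, and such a cascade drives the proof in \cite{HQSZ}. Placing exponentially stretching flows in shrinking cubes to stay in $W^{1,p}$ is a device of Alberti, Crippa and Mazzucato \cite{ACM}. Sine shears with random phases were introduced by Pierrehumbert \cite{Pierrehumbert}, and our amplifier imitates the plasma echo \cite{GOM}.
\end{rmk}

\begin{rmk}[Scope of the results]
The controls above are constructed for the purpose, and we do not claim that they solve an optimal control problem with strongly convex cost. We give no lower bound on the distance between solutions which is uniform in $\varepsilon$, and we make no claim about subsequences lying outside $\Ncal$.
\end{rmk}

The article is organised as follows. Section \ref{sec:Prelim} collects preliminary facts, and Section \ref{sec:Echo} computes the response of an ideal amplifier. We build the control in Section \ref{sec:Construction} and prove both theorems in Section \ref{sec:Proof}. Section \ref{sec:Sharp} shows that \eqref{eq:NonOsgood} is sharp and draws a consequence for the control-to-state map.

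\section{Preliminaries}
\label{sec:Prelim}

\subsection{Solutions of non-local continuity equations}

We assume (H)-(i) throughout. We denote by $W_1$ the Wasserstein distance of order one, so that $|\int\phi\dd(\mu-\nu)|\leq\operatorname{Lip}(\phi)W_1(\mu,\nu)$. A \textit{control} is a bounded Borel field which is continuous in $x$. A \textit{solution} of \eqref{eq:PDE} is a $W_1$-continuous curve of probability measures, with uniformly bounded supports, which satisfies the equation in the sense of distributions. The empirical measure of a solution of \eqref{eq:ODE} is a solution.

By the superposition principle \cite[Theorem 8.2.1]{AGS}, every solution is the curve of time marginals of a random integral curve of the field $v[\mu(t)]+u(t,\cdot)$. If $u$ is uniformly Lipschitz in space on $[s,T]$, two solutions which agree at one time of $[s,T]$ agree on all of $[s,T]$. This is Dobrushin's estimate \cite{Dobrushin}, applied in both directions of time.

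\begin{lem}[Compactness]
\label{lem:Compact}
For each $R>0$ there is a closed ball $\Omega$ such that all solutions with $\supp\mu(0)\subset B(0,R)$ and $|u|\leq R$ lie in a fixed compact subset of $C^0([0,T],\Pcal(\Omega))$. If such solutions converge and their controls converge uniformly, the limit is a solution for the limit control.
\end{lem}

\begin{proof}
The superposition principle, the linear growth of $K$ and Gr\"onwall's lemma bound the supports, and hence the velocities. The curves are thus equi-Lipschitz, and the Arzel\`a--Ascoli theorem applies. The weak formulation passes to the limit by dominated convergence, since the fields are continuous in space.
\end{proof}

In particular a solution exists from every compactly supported datum, as a limit of empirical solutions given by Carath\'eodory's existence theorem.

\begin{lem}[Controls with two singular points]
\label{lem:Bounded}
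Assume \textnormal{(H)-(ii)}. Let $u$ be a control which is smooth outside $\{0\}\times\{a_0,a_1\}$, with $\dive u\in L^1_tL^\infty_x$. Then \eqref{eq:ODE} has a unique solution if no agent starts at $a_0$ or $a_1$. Every solution of \eqref{eq:PDE} starting from $\mu^0$ is the image of $\mu^0$ under the classical flow of its velocity field, and the densities of these solutions are bounded by a common constant.
\end{lem}

\begin{proof}
The first claim is the Cauchy--Lipschitz theorem. Given a solution, the same theorem defines a flow $X_t$ on $\R^d\setminus\{a_0,a_1\}$. This flow is smooth in space and injective, and $\mu(t)=(X_t)_\#\mu^0$ by the superposition principle. Its Jacobian is the exponential of the time integral of $\dive(v[\mu]+u)$ along trajectories. It is therefore bounded below on $\supp\mu^0$, independently of the solution.
\end{proof}

\subsection{Two probabilistic estimates}

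\begin{lem}[Anti-concentration]
\label{lem:Anti}
Let $(Y_m)$ be finitely many independent real random variables with $|Y_m|\leq U$ and $V:=\sum_m\Var Y_m>0$. Then, with an absolute constant $C$,
\[
\Pb\Big(\big|z+\textstyle\sum_mY_m\big|\leq R\Big)\leq C\,\dfrac{R+U}{\sqrt V}\qquad\text{for all }z\in\R,\ R\geq0 .
\]
\end{lem}

\begin{proof}
By the Berry--Esseen theorem \cite[Section XVI.5]{Feller}, the distribution function of the sum differs from that of a Gaussian of variance $V$ by at most $6V^{-3/2}\sum_m\E|Y_m-\E Y_m|^3\leq12U/\sqrt V$.
\end{proof}

\begin{lem}[Sampling]
\label{lem:Sampling}
Let $\nu$ be the empirical measure of $N$ independent samples of a probability measure $\mu^0$ on a closed ball $\Omega$, and let $G$ be smooth on $[0,T]\times\Omega^2$. Set $\gamma:=1/(d+2)$. Then
\[
\E\,W_1(\nu,\mu^0)\leq CN^{-\gamma},\qquad\E\,\Big\|\int G(\cdot,\cdot,y)\dd(\nu-\mu^0)(y)\Big\|_{C^1([0,T]\times\Omega)}\leq CN^{-1/2},
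\]
where $C$ depends only on $d,T,\Omega$ and on bounds for finitely many derivatives of $G$.
\end{lem}

\begin{proof}
Comparing the two measures on a grid of mesh $s$ gives $\E W_1\leq Cs+C(s^dN)^{-1/2}$, and we take $s=N^{-\gamma}$. The function in the second estimate is an average of $N$ independent, centred and bounded variables in a Hilbert--Sobolev space which embeds in $C^1$.
\end{proof}

\section{Echoes in chains of shear maps}
\label{sec:Echo}

Fix an integer $k\geq2$, numbers $\lambda\geq4^k$ and $M\geq2$, and lengths $\ell_j=M^j\ell_0$ for $0\leq j\leq k$. Fix also indices $\alpha_0,\dots,\alpha_k\in\{1,\dots,d\}$ with $\alpha_j\neq\alpha_{j-1}$. With $(e_\alpha)$ the canonical basis of $\R^d$, set
\begin{equation}
\label{eq:q}
q:=\sum_{j=0}^{k-1}\frac{e_{\alpha_j}}{\ell_j},\qquad\text{so that}\qquad|\ell_0q-e_{\alpha_0}|\leq\frac2M .
\end{equation}
Let $\theta=(\theta_0,\dots,\theta_k)$ be independent phases, uniform in $[0,2\pi]$, and define the shears
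\[
S_j(x):=x+\ell_j\sin\big(x_{\alpha_{j-1}}/\ell_{j-1}+\theta_j\big)e_{\alpha_j},\qquad1\leq j\leq k .
\]
We treat both theorems together. In the \textit{compressible case}, which gives Theorem \ref{thm:1}, we set $S_0(x):=x+\lambda^{-1}\ell_0\sin(q\cdot x+\theta_0)e_{\alpha_0}$. In the \textit{incompressible case}, which gives Theorem \ref{thm:2}, we set $S_0(x):=x$. The response of the chain to a shift $h\in\R^d$ is
\[
\xi(x,h,\theta):=S_k\circ\dots\circ S_1\big(S_0(x)+h\big)-x .
\]

\begin{prop}[Echo formula]
\label{prop:Echo}
There are a function $\Gamma(\theta)$ with $|\Gamma|=1$ and $\E\Gamma=0$, and a complex number $\beta$ with $|\beta|\geq1/\lambda$, such that
\[
\E\big[\Gamma(\theta)\,\xi(x,h,\theta)\big]=\beta\,\ell_k\,e^{\ii q\cdot h}A(x)\,e_{\alpha_k}\qquad\text{for all }x,h\in\R^d .
\]
In the compressible case, $A$ is a constant with $\frac1{4\lambda}\leq|A|\leq1$. In the incompressible case, $A(x)=e^{\ii q\cdot x}$.
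\end{prop}

\begin{proof}
Let $B(z):=\frac1{2\pi}\int_0^{2\pi}e^{\ii(z\sin s-s)}\dd s$ be the Bessel function of order one. It satisfies $1\geq B(z)\geq\frac z2-\frac{z^3}{16}\geq\frac z4$ on $[0,2]$. For real $\phi$,
\begin{equation}
\label{eq:Bessel}
\frac1{2\pi}\int_0^{2\pi}e^{\mp\ii s}\,e^{\ii z\sin(\phi+s)}\dd s=\pm B(z)\,e^{\pm\ii\phi}.
\end{equation}
For $0\leq j\leq k-1$, put $q_j:=\sum_{j'=j}^{k-1}e_{\alpha_{j'}}/\ell_{j'}$ and $z_j:=\ell_j\,q_j\cdot e_{\alpha_j}\in[1,2]$. For every $y\in\R^d$ and $1\leq j\leq k-1$, averaging over a single phase gives
\[
\E_{\theta_k}\big[e^{-\ii\theta_k}(S_k(y)-x)\big]=\frac{\ell_k}{2\ii}\,e^{\ii q_{k-1}\cdot y}\,e_{\alpha_k},\qquad
\E_{\theta_j}\big[e^{-\ii\theta_j}e^{\ii q_j\cdot S_j(y)}\big]=B(z_j)\,e^{\ii q_{j-1}\cdot y}.
\]
We average successively over $\theta_k,\dots,\theta_1$. Since $q_0=q$, we obtain
\[
\E_{\theta_1,\dots,\theta_k}\big[e^{-\ii(\theta_1+\dots+\theta_k)}\xi\big]=\beta\,\ell_k\,e^{\ii q\cdot(S_0(x)+h)}e_{\alpha_k},\qquad\beta:=\frac1{2\ii}\prod_{j=1}^{k-1}B(z_j),
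\]
and $|\beta|\geq4^{-k}\geq1/\lambda$. This settles the incompressible case. In the compressible case we also multiply by $e^{\ii\theta_0}$, and \eqref{eq:Bessel} gives $\E_{\theta_0}[e^{\ii\theta_0}e^{\ii q\cdot S_0(x)}]=-B(z_0/\lambda)=:A$.
\end{proof}

\section{Construction of a random control}
\label{sec:Construction}

We now assume (H) and \eqref{eq:NonOsgood}. Condition (H)-(iii) is open, so we may suppose that $a_0$ and $a_1$ are Lebesgue points of $\rho^0$ with positive value. We write $a_n:=a_0$ for $n$ even and $a_n:=a_1$ for $n$ odd.

The construction depends on a large integer $l_0$, and all statements below are meant for $l_0$ large enough. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d,T,K,\bar u,\rho^0,a_0,a_1$. They do not depend on $l_0$, on $N$, on the stage or on the random parameters.

\subsection{Scales, directions and cubes}

For $l\geq1$, set $c_l:=2^l\sup_{p\geq1}e^{-2^l/p}/\Theta(p)$. Splitting the supremum over the intervals $[2^j,2^{j+1}]$ and using \eqref{eq:NonOsgood}, we find
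\[
\sum_lc_l\leq\sum_{j\geq0}\frac{2^j}{\Theta(2^j)}\sum_{s\in\mathbb Z}2^se^{-2^{s-1}}<\infty .
\]
We can therefore choose non-decreasing integers $1\leq P_l\leq l$, tending to infinity so slowly that
\begin{equation}
\label{eq:Summable}
\sum_lP_{l+1}\,16^{dP_l}\,c_l<\infty .
\end{equation}

The control consists of \textit{stages} $n=1,2,\dots$, which are grouped into consecutive \textit{blocks} $l=l_0,l_0+1,\dots$. Block $l$ contains $(d+2)^2P_{l+1}$ stages. For $n$ in block $l$, we set
\[
\lambda_n:=4^{2^l},\qquad r_n:=\lambda_n^{-P_l},\qquad\delta_{n+1}:=\lambda_n^{-7}\delta_n,\qquad t_n:=3\sum_{j\geq n}\lambda_j^{-40},
\]
starting from $\delta_1:=r_1^{(d+2)^2}$. Stage $n$ takes place during $[t_{n+1},t_n]$, so larger indices come earlier. The sum $\sum_n1/\lambda_n$ tends to zero as $l_0\to\infty$. In particular $t_1<T$, and
\begin{equation}
\label{eq:Scales}
\lambda_n\leq\lambda_{n+1}\leq\lambda_n^2,\qquad r_n\leq\lambda_n^{-40},\qquad t_n\leq\lambda_n^{-38},\qquad\delta_n^\gamma\leq r_n^{d+2}.
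\end{equation}
It suffices to check the last inequality at the first stage of each block, where it follows from the choice of $\delta_1$ or from the length of the preceding block.

When a single stage is considered, we drop the index $n$ and write
\[
\tau:=\lambda^{-40},\qquad\tau':=\lambda^{-80},\qquad\eta:=\lambda^{-17}r,\qquad\Delta:=\lambda^3\delta,\qquad\ell_0:=\lambda^{-65}\delta,\qquad\ell_k:=r^{-d}\delta .
\]
Here $\tau$ is a waiting time, $\tau'$ is the duration of a pulse, $\eta$ is the width of a cut-off layer, and $\Delta$ will bound the drift. We shall use the relations
\begin{equation}
\label{eq:Relations}
\delta\leq\ell_k\leq r^3\leq\eta/\lambda,\qquad\tau\Delta=\lambda^{-37}\delta=\lambda^{28}\ell_0,\qquad\tau'\Delta=\lambda^{-12}\ell_0 .
\end{equation}

By (H)-(iii), there are indices $\alpha^{\rm in}_n,\alpha^{\rm out}_n$, depending only on the parity of $n$, such that the entry $(\alpha^{\rm in}_n,\alpha^{\rm out}_{n+1})$ of the matrix $\D_yK(a_n,a_{n+1})$ is non-zero. For a stage $n$ of block $l$, choose $k\in\{2^l-1,2^l\}$ and a sequence $\alpha_0=\alpha^{\rm in}_n,\alpha_1,\dots,\alpha_k=\alpha^{\rm out}_n$ which alternates between two distinct indices. This is possible because $d\geq2$. Define $M$ by $M^k=\ell_k/\ell_0=\lambda^{65+dP_l}$, so that
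\begin{equation}
\label{eq:M}
4^{dP_l}\leq M\leq16^{65+dP_l}\leq\lambda .
\end{equation}
Each stage now has all the data of Section \ref{sec:Echo}. With the vector $q$ of stage $n$, define the observable
\[
f_n(y):=\ell_0\,q\cdot K(a_n,y).
\]
By \eqref{eq:q} and \eqref{eq:M}, it is arbitrarily close, in $C^2$ on bounded sets, to the component $\alpha^{\rm in}_n$ of $K(a_n,\cdot)$. This component has a non-zero gradient at $a_{n+1}\in\supp\mu^0$. Its level sets near that point are Lebesgue-negligible, so it is not $\mu^0$-almost everywhere constant. Hence
\begin{equation}
\label{eq:NonDeg}
\big|\nabla f_n(a_{n+1})\cdot e_{\alpha^{\rm out}_{n+1}}\big|\geq c,\qquad\Var_{\mu^0}(f_n)\geq c .
\end{equation}

Next, we choose closed cubes $Q_n$ of side $r_n$, parallel to the axes, whose concentric doubles $2Q_n$ are pairwise disjoint and which satisfy
\begin{equation}
\label{eq:Cubes}
2Q_n\subset B(a_n,\lambda_n^{-38}),\qquad\mu^0(Q_n)\geq c\,r_n^d .
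\end{equation}
To do so, note that the shell $\{\frac14\lambda^{-38}<|x-a_n|<\frac12\lambda^{-38}\}$ has mass at least $c\lambda^{-38d}$. Since $\rho^0$ is bounded, a fixed proportion of the cubes of a grid of mesh $r$ which meet this shell have mass at least $cr^d$. This gives at least $c\lambda^4$ candidates, while a block has at most $\lambda$ stages. Different blocks use well-separated shells.

Finally, cut $Q=Q_n$ into $\lambda^8$ equal parallel slabs, indexed by $m$. Let $R_m$ be the box formed by the points of slab $m$ at distance at least $2\eta$ from its boundary. Let $\chi_m$ be a smooth cut-off with values in $[0,1]$, supported inside slab $m$ and equal to one within distance $\eta$ of $R_m$, with $|\D^j\chi_m|\leq C\eta^{-j}$ for $j\leq2$. The set $Q\setminus\bigcup_mR_m$ has volume $O(\lambda^{-9}r^d)$. By \eqref{eq:Cubes} and the bound on $\rho^0$, there is thus a set $I$ of at least $c\lambda^8$ indices with $\mu^0(R_m)\geq c\lambda^{-8}r^d$.

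\subsection{The initial datum and the pulses}

For each stage, and with the function $A$ of Proposition \ref{prop:Echo}, put $A_m(\nu):=\int_{R_m}A\dd\nu$. We shall need that
\begin{equation}
\label{eq:Grating}
|A_m(\mu^0)|\geq c\lambda^{-9}r^d\qquad\text{for all }m\in I .
\end{equation}
This is clear in the compressible case. In the incompressible case we modify the datum. The average over $\psi\in[0,2\pi]$ of
\[
e^{\ii\psi}\int_{R_m}e^{\ii q\cdot x}\big(1+\lambda^{-1}\cos(q\cdot x+\psi)\big)\dd\mu^0(x)
\]
equals $\mu^0(R_m)/(2\lambda)$, so the integral has at least this modulus for some $\psi=\psi_m$. Let $\kappa$ be the multiple of
\[
1+\sum_{\text{stages}}\lambda^{-1}\sum_m\chi_m(x)\cos(q\cdot x+\psi_m)
\]
for which $\int\kappa\dd\mu^0=1$. The series converges uniformly, so $\kappa$ is continuous, and $|\kappa-1|\leq\min\{\varepsilon,\frac12\}$. In the incompressible case, we write $\mu^0$ for $\kappa\mu^0$ from now on. Then \eqref{eq:Grating} holds, and \eqref{eq:NonDeg} and the bound on the density persist up to a factor two.

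Each stage has random parameters $\omega_n$. They consist of a number $\sigma$ which is uniform in $[1,2]$, and of uniform phases $\theta^m=(\theta^m_0,\dots,\theta^m_k)$ for each slab. All these variables are independent, and we write $\omega=(\omega_n)_{n\geq1}$. For $1\leq j\leq k$, define
\[
H_j:=-\ell_{j-1}\ell_j\sum_m\chi_m\cos\big(x_{\alpha_{j-1}}/\ell_{j-1}+\theta^m_j\big),\qquad V_j:=(\partial_{\alpha_{j-1}}H_j)\,e_{\alpha_j}-(\partial_{\alpha_j}H_j)\,e_{\alpha_{j-1}} .
\]
The field $V_j$ is divergence-free. Within distance $\eta$ of $R_m$ it equals $S_j(x)-x$, with the phase $\theta_j^m$. Since $\ell_{j-1}\leq\eta$, we have $|V_j|\leq C\ell_j$ and $|\D V_j|\leq CM$.

In the incompressible case we set $V_0:=0$. In the compressible case, let
\[
\Xi(x):=\lambda^{-1}\ell_0\sum_m\chi_m(x)\sin(q\cdot x+\theta^m_0)\,e_{\alpha_0}.
\]
As $|\D\Xi|\leq C/\lambda$, the maps $\mathrm{Id}+s\Xi$ with $s\in[0,1]$ are diffeomorphisms. They form the flow of the field $V_0(s,\cdot):=\Xi\circ(\mathrm{Id}+s\Xi)^{-1}$, which is supported in $Q$ and satisfies $|V_0|\leq\ell_0$ and $|\D V_0|\leq C/\lambda$. In both cases, the time-one map of $V_0$ equals $S_0$ on $R_m$, with the phase $\theta^m_0$.

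\textit{Pulse $j$} is the field $\dot\zeta(t)V_j$, acting on a time interval of length $\tau'$, where $V_0$ is evaluated at $s=\zeta(t)$. Here $\zeta$ is a rescaled copy of a fixed smooth function which increases from $0$ to $1$, is constant near both endpoints, and satisfies $\dot\zeta\leq2/\tau'$.

We define a field $w$ on the interval $[t_{n+1},t_n]$, whose length is $3\tau$, as follows. We apply pulse $0$, then wait for a time $\sigma\tau$, then apply pulses $1,\dots,k$ one after the other, and then wait until $t_n$. The field $w$ vanishes during the waiting periods, at $t=0$ and for $t\geq t_1$. During stage $n$ it is supported in $Q_n$, and
\begin{equation}
\label{eq:w}
\begin{gathered}
|w|\leq C\lambda^{80}\ell_k\leq C/\lambda,\qquad|\D w|\leq C\lambda^{81},\\
\int_{t_{n+1}}^{t_n}\|w\|_{L^\infty}\dd t\leq C\ell_k,\qquad\int_{t_{n+1}}^{t_n}\|\D w\|_{L^\infty}\dd t\leq CkM,\qquad\int_{t_{n+1}}^{t_n}\|\dive w\|_{L^\infty}\dd t\leq\frac C\lambda .
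\end{gathered}
\end{equation}

\subsection{The control in a moving frame}

Let $\bar\mu(\cdot)$ be the solution starting from $\mu^0$ with the control $\bar u$. Let $\bar X_t$ be the flow of its velocity field, and set $J(t,y):=\det\D\bar X_t(y)$. Differentiating the identity
\[
\partial_t\bar X_t(y)=\int K(\bar X_t(y),\bar X_t(y'))\dd\mu^0(y')+\bar u(t,\bar X_t(y))
\]
shows that $\bar X$ is smooth in $(t,y)$, with local bounds which depend on $\mu^0$ only through its support. We define the control by
\begin{equation}
\label{eq:u}
(u-\bar u)(t,\bar X_t(y)):=J(t,y)^{-1}\,\D\bar X_t(y)\,w(t,y).
\end{equation}

\begin{prop}[Regularity of the control]
\label{prop:Regularity}
For every $\omega$, the control $u$ is continuous, compactly supported and smooth outside $\{0\}\times\{a_0,a_1\}$, and it satisfies Theorem \ref{thm:1}-\textnormal{(a)}. In the incompressible case, $\dive(u-\bar u)=0$.
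\end{prop}

\begin{proof}
The supports of the stages accumulate only at $(0,a_0)$ and $(0,a_1)$, and $|w|\leq C/\lambda_n$ during stage $n$. This gives smoothness, continuity and smallness in the uniform norm. Piola's identity gives $\dive(u-\bar u)\circ\bar X_t=J^{-1}\dive w$, so the claims on the divergence follow from \eqref{eq:w}.

During a stage of block $l$, the field $u-\bar u$ is supported in a set of volume at most $Cr^d$, and its $C^1$-norm is at most $C\|w(t,\cdot)\|_{C^1}$. Its $W^{1,p}$-norm is therefore at most $C\lambda^{81-dP_l/p}$. For each $p$ this tends to zero as $l\to\infty$, and it is uniformly small for $p\leq1/\varepsilon$ and $l\geq l_0$.

Finally, $r^{d/p}\leq e^{-2^l/p}$ and $k\leq2^l$. By \eqref{eq:w}, such a stage thus contributes at most $CMc_l$ to the integral in $\|u-\bar u\|_\Theta$. By \eqref{eq:M}, the sum over all stages is at most $C$ times the tail $l\geq l_0$ of the series \eqref{eq:Summable}.
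\end{proof}

In the coordinates $y_i(t):=\bar X_t^{-1}(x_i(t))$, with $\nu(t):=\frac1N\sum_i\delta_{y_i(t)}$, system \eqref{eq:ODE} becomes
\begin{equation}
\label{eq:Reduced}
\dot y_i=J(t,y_i)^{-1}w(t,y_i)+b_{\nu(t)}(t,y_i),\qquad b_\nu(t,y):=\int G(t,y,y')\dd(\nu-\mu^0)(y'),
\end{equation}
where $G(t,y,y'):=\D\bar X_t(y)^{-1}K(\bar X_t(y),\bar X_t(y'))$. By Lemma \ref{lem:Compact}, if all agents start in $\supp\mu^0$ they stay in a fixed closed ball $\Omega$, which we enlarge to contain the unit neighbourhood of $\supp\mu^0$. Writing $\|\cdot\|$ for the norm of $C^1([0,T]\times\Omega)$, we have
\begin{equation}
\label{eq:b}
G(0,\cdot,\cdot)=K,\qquad\|b_\nu-b_{\nu'}\|\leq CW_1(\nu,\nu'),\qquad|J^{-1}-1|\leq Ct\quad\text{on }\Omega .
\end{equation}

Suppose that no agent starts at $a_0$ or $a_1$. Then the agents meet only finitely many stages, uniformly in $\omega$, so the solution depends measurably on $\omega$ and on the initial positions. Its restriction to $[0,t_{n+1}]$ depends on $\omega$ only through $(\omega_j)_{j>n}$.

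\section{Proof of Theorem \ref{thm:1} and Theorem \ref{thm:2}}
\label{sec:Proof}

We run two independent populations of $N$ agents under the same control. Step 1 gives a priori bounds for typical initial positions. Step 2 shows that each stage passes a discrepancy between the populations on to the next stage. In Step 3 we start this process from the sampling error and select $\omega$.

\paragraph*{Step 1: Typical configurations.}

\begin{Def}[Typical configurations]
An initial configuration in $(\supp\mu^0\setminus\{a_0,a_1\})^N$ is \textnormal{$n$-typical} if, with the data of stage $n$,
\[
\|b_{\nu(0)}\|\leq\Delta,\qquad W_1(\nu(0),\mu^0)\leq\delta_{n+1}^\gamma,\qquad\max_m|A_m(\nu(0))-A_m(\mu^0)|\leq\lambda^{-10}r^d .
\]
\end{Def}

\begin{lem}[Samples are typical]
\label{lem:Typical}
If $N^{-1/2}\leq\lambda_n^2\delta_n$, then $N$ independent samples of $\mu^0$ are $n$-typical with probability at least $1-C/\lambda_n$.
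\end{lem}

\begin{proof}
Since $|A|\leq1$, we have $\E|A_m(\nu(0))-A_m(\mu^0)|\leq N^{-1/2}$. By Markov's inequality and Lemma \ref{lem:Sampling}, the three conditions fail with probabilities at most $C/\lambda$, $C(\lambda^{11}\delta)^\gamma$ and $\lambda^{20}\delta r^{-d}$ respectively. Each of these is $O(1/\lambda)$ by \eqref{eq:Scales}.
\end{proof}

\begin{lem}[A priori bounds]
\label{lem:Apriori}
For an $n$-typical configuration and for every $\omega$, the following holds.
\begin{enumerate}
\item[\textnormal{(a)}] $W_1(\nu(t_{n+1}),\nu(0))\leq C\delta_{n+1}$, and $\|b_{\nu(t)}\|\leq C\Delta$ for $t\leq t_n$.
\item[\textnormal{(b)}] $|\nu(t)(R)-\mu^0(R)|\leq C\lambda^{-17}r^d$ for $t\leq t_n$ and every box $R\subset2Q_n$.
\item[\textnormal{(c)}] $|A_m(\nu(t_{n+1}))|\geq c\lambda^{-9}r^d$ for all $m\in I$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z(t):=\frac1N\sum_i|y_i(t)-y_i(0)|$, which bounds $W_1(\nu(t),\nu(0))$. Testing with a Lipschitz cut-off between $Q_j$ and $2Q_j$ gives $\nu(t)(Q_j)\leq Cr_j^d+C(\delta_{n+1}^\gamma+Z(t))/r_j$. During stage $j$, \eqref{eq:Reduced} and \eqref{eq:b} thus yield
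\[
\dot Z\leq C\|w(t,\cdot)\|_{L^\infty}\Big(r_j^d+\frac{\delta_{n+1}^\gamma+Z}{r_j}\Big)+\Delta+CZ .
\]
The integral of $\|w\|_{L^\infty}$ over stage $j$ is at most $C\delta_jr_j^{-d}$. Moreover $\delta_jr_j^{-d-1}\leq\delta_j^{1-\gamma}$ by \eqref{eq:Scales}, and this last sequence decays geometrically. For $n'\in\{n,n+1\}$ and $t\leq t_{n'}$, Gr\"onwall's lemma gives
\[
Z(t)\leq C\sum_{j\geq n'}\big(\delta_j+\delta_{n+1}^\gamma\delta_j^{1-\gamma}\big)+Ct_n\Delta\leq C\delta_{n'},
\]
where we used $t_n\Delta\leq\lambda^{-35}\delta\leq\delta_{n+1}$. Together with \eqref{eq:b}, this proves (a).

It also gives $W_1(\nu(t),\mu^0)\leq Cr^{d+2}$ for $t\leq t_n$. Approximating the indicator function of $R$ from above and from below by $\eta^{-1}$-Lipschitz functions, we bound the difference in (b) by $C\eta r^{d-1}+Cr^{d+2}/\eta\leq C\lambda^{-17}r^d$.

For (c), recall that $w$ vanishes on $[0,t_{n+1}]\times2Q_n$. An agent which is in $Q_n$ at time $0$ or at time $t_{n+1}$ therefore stays in $2Q_n$ in between, and moves by at most $Ct_n\Delta\leq\eta$. Its displacement is $H+O(t_n\Delta r)$, where $H$ is the time integral of the drift at the centre of $Q_n$. Translation by $H$ multiplies $A$ by a constant of modulus one. The remainder changes $A$ by at most $C|q|t_n\Delta r\leq C\lambda^{-10}$, and by (b) the agents starting in $R_m$ have mass $O(\lambda^{-8}r^d)$. The agents which are in $R_m$ at only one of the two times start within distance $\eta$ of $\partial R_m$, so by (b) they have mass $O(\lambda^{-17}r^d)$. Hence
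\[
|A_m(\nu(t_{n+1}))|\geq|A_m(\nu(0))|-C\lambda^{-17}r^d ,
\]
and (c) follows from typicality and \eqref{eq:Grating}.
\end{proof}

\paragraph*{Step 2: Propagation of a discrepancy through one stage.}

We first compare the true dynamics with the ideal chain of Section \ref{sec:Echo}.

\begin{lem}[Output of a stage]
\label{lem:Output}
Let $n\geq2$ and consider an $n$-typical configuration. Set $\nu:=\nu(t_{n+1})$, $h:=\sigma\tau\,b_\nu(0,a_n)$ and $g:=\nabla f_{n-1}(a_n)$. Then for every $\omega$,
\[
\int f_{n-1}\dd\nu(t_n)=\int f_{n-1}\dd\nu+\sum_m\int_{R_m}g\cdot\xi(x,h,\theta^m)\dd\nu(x)+O(\lambda^{-9}\delta).
\]
\end{lem}

\begin{proof}
During the stage, the drift moves each agent by at most $C\tau\Delta$, and the total displacement of each agent is at most $C\ell_k<\eta$. We sort the agents according to their position $x$ at time $t_{n+1}$.

An agent at distance more than $\eta$ from $Q$ is moved by the drift alone. Such agents contribute $O(\lambda^{-37}\delta)$ to the change of $\int f_{n-1}\dd\nu(t)$. By Lemma \ref{lem:Apriori}-(b), the other agents outside $\bigcup_mR_m$ have mass $O(\lambda^{-9}r^d)$. They contribute $O(\lambda^{-9}r^d\ell_k)=O(\lambda^{-9}\delta)$.

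Now let $x\in R_m$, so that the agent stays within distance $\eta$ of $R_m$. During pulse $0$, the Lipschitz constant of $w$ has a bounded time integral. By Gr\"onwall's lemma and \eqref{eq:b}, the agent is at $S_0(x)+O(t_n\ell_0+\tau'\Delta)$ when this pulse ends. Until pulse $1$ begins, no agent of the population has moved by more than $C(\ell_0+\tau\Delta)\leq C\tau\Delta$ since time $t_{n+1}$. During this period, \eqref{eq:Scales}, \eqref{eq:Cubes} and \eqref{eq:b} give
\[
|b_{\nu(t)}(t,y)-b_\nu(0,a_n)|\leq C\tau\Delta+C\Delta\big(t+|y-a_n|\big)\leq C\lambda^{-38}\Delta\qquad\text{for }y\in2Q .
\]
By \eqref{eq:Relations}, the agent is therefore at $S_0(x)+h+O(\lambda^{-10}\ell_0)$ when pulse $1$ begins.

During pulse $j\geq1$, the coordinate $\alpha_{j-1}$ of the agent is changed only by the drift, and hence by $O(\tau'\Delta)=O(\lambda^{-12}\ell_0)$. Since $J^{-1}=1+O(\lambda^{-38})$, the pulse takes the agent from its position $y$ to $S_j(y)+O(\lambda^{-12}\ell_j)$. Let $E_0$ be the distance from the agent to $S_0(x)+h$ when pulse $1$ begins, and let $E_j$ be its distance to $S_j\circ\dots\circ S_1(S_0(x)+h)$ when pulse $j$ ends. The map $S_j$ is $2M$-Lipschitz, so
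\[
\frac{E_j}{\ell_j}\leq2\,\frac{E_{j-1}}{\ell_{j-1}}+C\lambda^{-12},\qquad\text{whence}\qquad E_k\leq C2^k\lambda^{-10}\ell_k\leq C\lambda^{-9}\ell_k .
\]
The final waiting period adds $O(\tau\Delta)$. The displacement of the agent over the stage is thus $\xi(x,h,\theta^m)+O(\lambda^{-9}\ell_k)$. We conclude because $\nabla f_{n-1}=g+O(\lambda^{-38})$ on $2Q$ and $\nu(Q)\leq Cr^d$.
\end{proof}

For $n\geq2$, we say that two curves $\nu(\cdot),\nu'(\cdot)$ are \textit{separated at $t_n$} if
\[
\Big|\int f_{n-1}\dd\big(\nu(t_n)-\nu'(t_n)\big)\Big|\geq\lambda_n^{-9}\delta_n .
\]

\begin{prop}[Separation propagates]
\label{prop:Stage}
Let $n\geq2$. Fix two $n$-typical configurations and the parameters $(\omega_j)_{j>n}$, and suppose that the two solutions of \eqref{eq:Reduced} are separated at $t_{n+1}$. Then they are separated at $t_n$, except for a set of $\omega_n$ of probability at most $C/\lambda_n$.
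\end{prop}

\begin{proof}
Let $\nu,h$ and $\nu',h'$ be as in Lemma \ref{lem:Output} for the two solutions. The measures $\nu,\nu'$ do not depend on $\omega_n$, and $h,h'$ depend on it only through $\sigma$. Since $G(0,\cdot,\cdot)=K$,
\[
q\cdot(h-h')=\sigma\phi,\qquad\text{where}\qquad\phi:=\frac\tau{\ell_0}\int f_n\dd(\nu-\nu').
\]
Separation at $t_{n+1}$ gives $|\phi|\geq\lambda^{25}\delta^{-1}\lambda_{n+1}^{-9}\delta_{n+1}\geq1$.

Let $\phi_m$ be the difference of the arguments of $A_m(\nu)$ and $A_m(\nu')$, with the convention $\arg0=0$. Rotating and taking the imaginary part, we get
\[
d_m:=\big|e^{\ii q\cdot h}A_m(\nu)-e^{\ii q\cdot h'}A_m(\nu')\big|\geq|A_m(\nu)|\,|\sin(\sigma\phi+\phi_m)| .
\]
As $|\phi|\geq1$, the last factor is smaller than $1/\lambda$ with probability at most $C/\lambda$. By Markov's inequality and Lemma \ref{lem:Apriori}-(c), outside a set of $\sigma$ of probability at most $C/\lambda$,
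\begin{equation}
\label{eq:dm}
d_m\geq c\lambda^{-10}r^d\qquad\text{for at least half of the indices }m\in I .
\end{equation}

Fix such a $\sigma$. By Lemma \ref{lem:Output}, there is a number $z$ which does not depend on the phases such that
\begin{equation}
\label{eq:Sum}
\int f_{n-1}\dd\big(\nu(t_n)-\nu'(t_n)\big)=z+\sum_mY_m+O(\lambda^{-9}\delta),
\end{equation}
where
\[
Y_m:=\int_{R_m}g\cdot\xi(x,h,\theta^m)\dd\nu(x)-\int_{R_m}g\cdot\xi(x,h',\theta^m)\dd\nu'(x).
\]
The variables $Y_m$ are independent. Since $|\xi|\leq C\ell_k$, Lemma \ref{lem:Apriori}-(b) gives $|Y_m|\leq C\lambda^{-8}\delta$. By the Cauchy--Schwarz inequality, Proposition \ref{prop:Echo} and \eqref{eq:NonDeg},
\[
(\Var Y_m)^{1/2}\geq\big|\E[\Gamma(\theta^m)Y_m]\big|=|\beta|\,\ell_k\,|g\cdot e_{\alpha_k}|\,d_m\geq c\lambda^{-1}\ell_k\,d_m .
\]
Together with \eqref{eq:dm}, this gives $\sum_m\Var Y_m\geq c\lambda^8(\lambda^{-11}\delta)^2=c(\lambda^{-7}\delta)^2$. By Lemma \ref{lem:Anti}, the quantity \eqref{eq:Sum} has modulus less than $\lambda^{-9}\delta$ with probability at most $C\lambda^{-8}\delta/(\lambda^{-7}\delta)=C/\lambda$.
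\end{proof}

\paragraph*{Step 3: The sampling error and the choice of the control.}

The sequence $\lambda_n^2\delta_n$ decreases to zero. For large $N$, let $n(N)\geq2$ be the largest $n$ such that $N^{-1/2}\leq\lambda_n^2\delta_n$. Consider two independent samples $(x_i)$ and $(x_i')$ of size $N$, both independent of $\omega$.

Take first $n=n(N)$. By Lemma \ref{lem:Typical}, both samples are $n$-typical except with probability $C/\lambda_n$. If they are, but the solutions are not separated at $t_{n+1}$, then Lemma \ref{lem:Apriori}-(a) gives
\[
\Big|\frac1N\sum_{i=1}^N\big(f_n(x_i)-f_n(x_i')\big)\Big|\leq C\delta_{n+1}.
\]
By \eqref{eq:NonDeg} and Lemma \ref{lem:Anti}, this event has probability at most $C(\delta_{n+1}\sqrt N+N^{-1/2})$. By the definition of $n(N)$, this is at most $C/\lambda_n$.

We now apply Lemma \ref{lem:Typical} and Proposition \ref{prop:Stage} to the stages $n(N),n(N)-1,\dots$ in turn. Let $p_{N,n}(\omega)$ be the probability, with respect to the two samples only, that the solutions are not separated at $t_n$. A union bound gives
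\[
\E_\omega\,p_{N,n}\leq C\sum_{j\geq n}\frac1{\lambda_j}\qquad\text{for }2\leq n\leq n(N).
\]
Choose integers $2\leq n_1<n_2<\dots$ such that the right-hand side is at most $4^{-s}$ for $n=n_s$. Set
\[
F_N(\omega):=\sum_{s\,:\,n_s\leq n(N)}2^s\,p_{N,n_s}(\omega),
\]
and $F_N:=0$ when $n(N)$ is undefined. Then $\E_\omega F_N\leq1$ for all $N$. By Fatou's lemma there is an $\omega$ such that $\liminf_R\frac1R\sum_{N\leq R}F_N(\omega)\leq1$. We fix this $\omega$, and with it the control \eqref{eq:u}. The set $\Ncal:=\{N:F_N(\omega)\leq1/\varepsilon\}$ has upper density at least $1-\varepsilon$.

By Lemma \ref{lem:Compact}, the laws of $\mu_N(\cdot)$ converge along some subsequence of $\Ncal$. Let $\Pi$ be any such limit. By Lemmas \ref{lem:Compact} and \ref{lem:Sampling}, it is concentrated on solutions of \eqref{eq:PDE} starting from $\mu^0$. Let $O_n$ be the set of pairs of curves whose images under $\bar X_t^{-1}$ are not separated at $t_n$. This set is open, and $n(N)\to\infty$, so the portmanteau theorem gives
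\[
(\Pi\otimes\Pi)(O_{n_s})\leq2^{-s}/\varepsilon\qquad\text{for every }s .
\]

Let $t\in(0,T]$. The control is Lipschitz on $[t_n,T]$, so two solutions which agree at time $t$ agree at every time $t_n\leq t$. Such a pair belongs to $O_{n_s}$ for all large $s$. Hence $(\Pi\otimes\Pi)\{\mu(t)=\mu'(t)\}=0$, which means that the law of $\mu(t)$ under $\Pi$ has no atom. In particular there are uncountably many solutions.

The remaining assertions are given by Lemma \ref{lem:Bounded} and Proposition \ref{prop:Regularity}. This proves Theorem \ref{thm:1} in the compressible case and Theorem \ref{thm:2} in the incompressible case. \qed

\section{Sharpness of the condition \eqref{eq:NonOsgood}}
\label{sec:Sharp}

The converse of Theorem \ref{thm:1} combines the classical arguments of Dobrushin \cite{Dobrushin} and Yudovich \cite{Yudovich}. General results under an Osgood condition can be found in \cite{InversiStefani}. We include the short proof.

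\begin{prop}[Well-posedness in the Osgood regime]
\label{prop:Osgood}
Assume \textnormal{(H)-(i)} and $\int_1^\infty\textnormal{d}p/\Theta(p)=\infty$, and let $u$ be a control with $\|u\|_\Theta<\infty$. Then \eqref{eq:PDE} has a unique solution $\mu(\cdot)$ from each compactly supported $\mu^0$. For independent initial positions with law $\mu^0$, one has $\sup_tW_1(\mu_N(t),\mu(t))\to0$ almost surely.
\end{prop}

\begin{proof}
Represent two solutions $\mu,\mu'$ by random integral curves $X,X'$ whose initial points are optimally coupled, and set $Z(t):=\E|X(t)-X'(t)|\geq W_1(\mu(t),\mu'(t))$. By Morrey's inequality, whose constant is uniform for $p\geq d+1$, there is $L\in L^1(0,T)$ such that
\[
|u(t,x)-u(t,y)|\leq L(t)\,\Theta(p)\,|x-y|^{1-d/p}\qquad\text{for all }p\geq d+1 .
\]
Jensen's inequality gives $\dot Z\leq CZ+L\,\Theta(p)Z^{1-d/p}$. When $0<Z\leq e^{-d-1}$, the choice $p=\log(1/Z)$ yields $\dot Z\leq C(1+L)\,Z\,\Theta(\log(1/Z))$. By assumption, $1/(z\Theta(\log(1/z)))$ is not integrable at $z=0$. Osgood's lemma then shows that $Z\equiv0$ if $Z(0)=0$, and that $\sup_tZ(t)\to0$ as $Z(0)\to0$. Both claims follow, since $W_1(\mu_N(0),\mu^0)\to0$ almost surely.
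\end{proof}

Under (H), uniqueness therefore holds for all controls with $\|u\|_\Theta<\infty$ and $\dive u\in L^1_tL^\infty_x$ if and only if $\int_1^\infty\textnormal{d}p/\Theta(p)=\infty$. The same is true of propagation of chaos. For example, both properties hold for $\Theta(p)=p\log(e+p)$ and both fail for $\Theta(p)=p\log^2(e+p)$.

One might still hope to select a solution by regularising the control, and so to pose optimal control problems over a Sobolev space with a continuous control-to-state map. This is impossible even locally.

\begin{cor}[The control-to-state map on Sobolev spaces]
Assume \textnormal{(H)}, let $d<p<\infty$ and set $\mathcal E:=C^0([0,T],W^{1,p}(\R^d,\R^d))$. The controls for which \eqref{eq:PDE} has several solutions starting from $\mu^0$ form a dense and meagre subset of $\mathcal E$. The map $u\mapsto\mu(\cdot)$, defined on the controls of $\mathcal E$ which are Lipschitz in space, has no continuous extension to any non-empty open subset of $\mathcal E$.
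\end{cor}

\begin{proof}
Density follows from Theorem \ref{thm:1}, since smooth compactly supported fields are dense in $\mathcal E$. For meagreness we use the usual Baire argument. The space $\mathcal E$ embeds in the bounded continuous fields, so by Lemma \ref{lem:Compact} the diameter of the set of solutions is upper semicontinuous on $\mathcal E$. It vanishes at smooth compactly supported controls, and hence on a dense $G_\delta$ set.

Let $u$ be a control constructed for Theorem \ref{thm:1}, and let $\mu(\cdot)$ be any of its solutions starting from $\mu^0$. Let $\tilde u_n$ be the smooth control equal to $\bar u$ on $[0,t_n]$ and to $u$ afterwards, so that $\tilde u_n\to u$ in $\mathcal E$. Let $\mu^n(t)$ be the image of $\mu^0$ under the flow of $v[\mu(t)]+\tilde u_n(t,\cdot)$. For initial points in $\supp\mu^0$ outside a given neighbourhood of $\{a_0,a_1\}$, and for large $n$, this flow coincides with that of Lemma \ref{lem:Bounded}. Hence $\mu^n\to\mu$ uniformly in time.

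Let $\chi$ be a smooth compactly supported cut-off, equal to one on a ball containing all the supports. Then $\mu^n$ is the solution of \eqref{eq:PDE} for the Lipschitz control
\[
u_n:=\tilde u_n+\chi\,\big(v[\mu(t)]-v[\mu^n(t)]\big),
\]
and $u_n\to u$ in $\mathcal E$. Every solution for $u$ is thus the limit of the states associated with Lipschitz controls converging to $u$. No extension can be continuous at $u$, and such controls $u$ are dense.
\end{proof}

\end{document}
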